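\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\dK{d_{\mathrm K}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Beta Jacobi ensembles and associated Jacobi polynomials at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L_N$ be the empirical distribution of the beta Jacobi ensemble with $N$ particles and weight $x^a(1-x)^b$. For fixed $a,b$ and $\beta N\to 2c$, it is known to converge weakly to the probability measure $\nu_{a,b,c}$ of a family of associated Jacobi polynomials. We show that this measure, taken at $c=\beta N/2$, describes the ensemble for all $N\ge1$, $\beta>0$ and $a,b>-1$. Its Kolmogorov distance from the mean of $L_N$ is at most $C/N$, where $C$ is an absolute constant. Its distance from $L_N$ itself satisfies a sub-Gaussian bound, again with absolute constants. The latter distance is asymptotic to $\log c/(\pi\sqrt{cN})$ whenever $\beta$ stays bounded and $c\to\infty$, however slowly.
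\end{abstract}

\section{Introduction}

A beta ensemble on the real line is a system of $N$ particles whose joint density is proportional to
\begin{equation}\label{density}
	\prod_{i<j}|\lambda_j-\lambda_i|^\beta\prod_{l=1}^N w(\lambda_l),\qquad \beta>0.
\end{equation}
The weights $e^{-\lambda^2/2}$ on $\R$, $\lambda^ae^{-\lambda}$ on $(0,\infty)$ and $\lambda^a(1-\lambda)^b$ on $(0,1)$, with $a,b>-1$, give the Gaussian, Laguerre and Jacobi families. Each of them has a tridiagonal matrix model \cite{DE,KN}. We study the empirical distribution $L_N=N^{-1}\sum_i\delta_{\lambda_i}$ in the Jacobi case.

H.~D.~Trinh and K.~D.~Trinh \cite[Theorem 1.1]{TT} proved that if $a,b$ are fixed and $\beta N\to2c\in[0,\infty)$, then almost surely $L_N$ converges weakly to the following measure. Let $D$ be the infinite lower bidiagonal matrix with diagonal $\sqrt{\alpha_0},\sqrt{\alpha_1},\dots$ and subdiagonal $\sqrt{\gamma_1},\sqrt{\gamma_2},\dots$, where $\alpha_0=\frac{c+a+1}{2c+a+b+2}$ and, for $n\ge1$,
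\begin{align*}
	\alpha_n&=\frac{(n+c+a+1)(n+c+a+b+1)}{(2n+2c+a+b+2)(2n+2c+a+b+1)},\\
	\gamma_n&=\frac{(n+c)(n+c+b)}{(2n+2c+a+b+1)(2n+2c+a+b)}.
\end{align*}
The limit $\nu_{a,b,c}$ is the probability measure on $[0,1]$ with moments $(DD^t)^k(1,1)$. Its orthogonal polynomials form Model III of associated Jacobi polynomials.

Rates of convergence have since been studied in separate regimes. For fixed $a,b,c$, Nakano, Trinh and Trinh \cite{NTT} showed that each moment of $\Ex[L_N]$ is within $O(1/N)$ of its limit, with a constant depending on $a,b,c$ and on the order of the moment. They also proved a central limit theorem for polynomial test functions. For a loop equation approach, see \cite{FM}. When $\beta\to0$ and $\beta N\ge N^\varepsilon$, Dworaczek Guera, Lambert and Peilen \cite{DLP} proved a local law in the bulk and a mesoscopic central limit theorem for one-cut analytic potentials on $\R$. They center by a truncated expansion in $1/c$, and they point out that the thermal equilibrium measure, whose role is played here by $\nu_{a,b,c}$, is expected to be more accurate.

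At fixed temperature, the rate $1/N$ in Kolmogorov distance for the mean empirical distribution goes back to G\"otze and Tikhomirov \cite{GT} in the Gaussian and Laguerre cases with $\beta=2$. For general fixed $\beta$, see the variance bounds of \cite{NV} and the optimal local law of \cite{BMP}. The leading order of the largest deviation of the counting function was found in \cite{CFLW} for $\beta=2$ and in \cite{BLZ} for general $\beta$, in both cases for one-cut potentials on $\R$. The Jacobi ensemble with $\beta=2$ is treated in \cite{DL}.

Our main result places no restriction on the parameters and covers the whole interval, edges included. Write $\dK(\mu,\mu')=\sup_x|\mu((-\infty,x])-\mu'((-\infty,x])|$ and $\|X\|_p=\Ex[|X|^p]^{1/p}$, and from now on set
\[
	\kappa=\frac\beta2,\qquad c=\kappa N,\qquad v=\min\Big(N,\frac1\kappa\Big),\qquad \Lambda=\log\big(2+\min(c,N)\big).
\]

\begin{theorem}\label{thm:main}
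There is an absolute constant $C$ such that the following hold for the beta Jacobi ensemble, for all $N\ge1$, $\beta>0$ and $a,b>-1$.

\medskip\noindent{\rm(i)} $\dK(\Ex[L_N],\nu_{a,b,c})\le C/N$.

\medskip\noindent{\rm(ii)} For every integer $p\ge1$,
\[
	\big\|\dK(L_N,\nu_{a,b,c})\big\|_{2p}\le\frac CN\Big(1+\sqrt{v\Lambda(\Lambda+p)}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\beta>0$ and $a,b>-1$ depend on $N$ in any way such that $\beta$ stays bounded and $c\to\infty$. Then
\[
	\frac{\pi\sqrt{cN}}{\log c}\,\dK(L_N,\nu_{a,b,c})\to1\quad\text{in }L^1.
\]
\end{theorem}

We add three comments.
\begin{itemize}
\item[(a)] Since $v\Lambda^2\le CN$, part (ii) gives an inequality of Dvoretzky--Kiefer--Wolfowitz type,
\[
	\Prob\big(\sqrt N\,\dK(L_N,\nu_{a,b,c})\ge t\big)\le Ce^{-t^2/C}.
\]
Thus $\dK(L_N,\nu_{a,b,c})\to0$ almost surely along every sequence of parameters with $N\to\infty$. The theorem of \cite{TT} is the case where $a,b$ are fixed and $c$ converges.

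\item[(b)] The order $1/N$ in (i) is optimal. In the matrix model, the first moment of $\Ex[L_N]$ is $\frac{c-\kappa+a+1}{2c-2\kappa+a+b+2}$. For fixed $c>0$ and $a\ne b$, this differs from $\alpha_0$ by a quantity of order $1/N$. For fixed $c>0$ and $a,b>-1/2$, the order $N^{-1/2}$ in (ii) is optimal by the central limit theorem of \cite{NTT}. Theorem~\ref{thm:sharp} shows that (ii) also has the right order whenever $\beta$ is bounded and $c\to\infty$.

\item[(c)] Theorem~\ref{thm:main} holds for the other two classical weights, with associated Laguerre and associated Hermite polynomials. To see this, fix $N$ and $\beta$. Rescale by $x\mapsto bx$ with $b\to\infty$, or by $x\mapsto\sqrt{8a}(x-\frac12)$ with $a=b\to\infty$. The ensembles converge in law, and the Jacobi matrices converge entrywise. The first limit has $\alpha_n=n+c+a+1$ and $\gamma_n=n+c$, and the second has zero diagonal and off-diagonal entries $\sqrt{n+c}$. Both limits satisfy Carleman's condition, so the spectral measures converge. Finally, $\dK$ is invariant under these rescalings and is weakly lower semicontinuous.
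\end{itemize}

The proof reads the loop equation as a Riccati equation with noise. The difference of two solutions obeys a linear differential equation whose coefficient comes from a \emph{positive} measure. Along suitable paths to infinity this coefficient has the sign needed for stability, whatever the parameters are, and this is why the constants are absolute. Several ideas are borrowed. Testing loop equations against high powers of the error comes from \cite{BMP}, and differential inequalities in the spectral variable are used at small scales in \cite{DLP}. Stein's method was applied to beta ensembles in \cite{LLW}. Other sources are credited where they are used.

Section 2 collects three facts about the ensembles, and Sect.\ 3 studies the measure $\nu_{a,b,c}$. A local law is proved in Sect.\ 4. The two parts of Theorem~\ref{thm:main} are proved in Sects.\ 5 and 6, and Theorem~\ref{thm:sharp} in Sect.\ 7. Except in Sect.\ 7, the constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

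\section{Beta Jacobi ensembles}

We begin with a shift of the exponents, which will simplify the loop equation.

\begin{lemma}\label{lem:shift}
The $N$-particle ensembles with exponents $(a,b)$ and $(a+\kappa,b+\kappa)$ can be coupled so that their counting functions differ everywhere by at most $2$.
\end{lemma}
\begin{proof}
On $0<x_1<y_1<\dots<y_N<x_{N+1}<1$, take the density proportional to
\[
	\prod_{i<j}(x_j-x_i)\prod_{i<j}(y_j-y_i)\prod_{i,j}|x_i-y_j|^{\kappa-1}\prod_ix_i^a(1-x_i)^b .
\]
By the Dixon--Anderson integral \cite{An}, its marginals are the ensembles $(N+1,a,b)$ and $(N,a+\kappa,b+\kappa)$. So these two can be coupled to interlace.

The model of \cite{KN} for the ensemble $(N,a,b)$ is $J_N=B_NB_N^t$. Here $B_N$ is lower bidiagonal with diagonal $\sqrt{p_n(1-q_{n-1})}$ and subdiagonal $\sqrt{q_n(1-p_n)}$, where $q_0=0$ and the variables $p_n,q_n$, $n\ge1$, are independent with laws depending on $(N,n)$ only through $N-n$. Hence $J_{N+1}$ without its first two rows and columns has the law of $J_N$ without its first row and column. Couple these two submatrices to be equal and apply Cauchy's interlacing theorem.
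\end{proof}

The next lemma says that linear statistics fluctuate no more than those of a Poisson process, up to constants. Its proof adapts the log-supermodularity of ordered beta ensembles, noted in \cite{BKM}. For counts in half-lines, a finer statement than \eqref{palm} below is due to Nikeghbali \cite{Ni}. We write $\|f\|_{BV}$ for the sum of $\sup|f|$ and the total variation of $f$.

\begin{lemma}\label{lem:poisson}
Consider \eqref{density} with a positive integrable weight on $(0,1)$. Let $f\colon(0,1)\to\C$ satisfy $\|f\|_{BV}\le1$, and put $F=\sum_if(\lambda_i)$ and $m=\Ex[\sum_i|f(\lambda_i)|]$. Then
\[
	\Var F\lesssim m,\qquad \|F-\Ex F\|_{2p}\lesssim\sqrt{pm}+p\quad(p\ge1).
\]
\end{lemma}
\begin{proof}
Fix $x\in(0,1)$. Let $\Ex^x$ refer to the reduced Palm measure at $x$, that is, to $N-1$ particles with weight $w(y)|y-x|^\beta$. Write $\#I$ for the number of particles in $I$. We claim that for every open interval $I\subset(0,1)$ having $x$ as an endpoint,
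\begin{equation}\label{palm}
	-1\le\Ex^x[\#I]-\Ex[\#I]\le0 .
\end{equation}

We label the particles outwards from $x$. Consider sequences $(y_j)_{-N<j\le N}$ with $y_j\in\{-\infty\}\cup(0,x]$ for $j\le0$ and $y_j\in(x,1)\cup\{+\infty\}$ for $j\ge1$. Give each coordinate the measure $w(y)dy$ plus a unit atom at its infinite value, and give $y_0$ a further unit atom at $x$. If $y$ is nondecreasing and has exactly $N$ finite entries, let $\Pi(y)=\prod_{i<j}(y_j-y_i)^\beta$, the product being over the finite entries. Otherwise let $\Pi(y)=0$.

Let us check that $\Pi(y\vee y')\Pi(y\wedge y')\ge\Pi(y)\Pi(y')$ when the right side is positive. The labels of the finite entries of $y$ and $y'$ form blocks $\mathcal I$ and $\mathcal I'$ of $N$ consecutive integers, say with $\min\mathcal I'\le\min\mathcal I$. Then $y=-\infty$ on $\mathcal I'\setminus\mathcal I$ and $y'=+\infty$ on $\mathcal I\setminus\mathcal I'$. So $y\vee y'$ has block $\mathcal I'$ and $y\wedge y'$ has block $\mathcal I$. For pairs $i<j$ in $\mathcal I\cap\mathcal I'$, we use the supermodularity of $\log(y_j-y_i)$. For any other pair in $\mathcal I'$, the gap in $y\vee y'$ is at least the gap in $y'$. For any other pair in $\mathcal I$, the gap in $y\wedge y'$ is at least the gap in $y$. The inequality follows.

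By the FKG inequality for products of totally ordered spaces \cite{KR}, increasing functions are positively correlated under the normalized density $\Pi$. The event $\{y_0=x\}$ is increasing. Conditioning on it gives the reduced Palm configuration together with $x$, while conditioning on its complement gives the original ensemble. Since $\#(s,x]$ is increasing and $\#(x,t)$ is decreasing,
\[
	\Ex^x[\#(s,x)]+1\ge\Ex[\#(s,x)],\qquad \Ex^x[\#(x,t)]\le\Ex[\#(x,t)].
\]
Reflecting $(0,1)$ gives the other two inequalities in \eqref{palm}.

Integration by parts now yields $|\Ex^xF-\Ex F|\le2$. By splitting $f$ into four parts, we may assume $f\ge0$. If $\varrho$ is the one-point intensity, then
\[
	\Var F=\int f(x)\big(f(x)+\Ex^xF-\Ex F\big)\varrho(x)\,dx\le3\,\Ex F .
\]
Applied to the weight $we^{tf}$, this says that $\phi(t)=\log\Ex[e^{tF}]$ satisfies $\phi''\le3\phi'$. Hence $\log\Ex[e^{t(F-\Ex F)}]\lesssim mt^2$ for $|t|\le1$, which gives the moment bound.
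\end{proof}

\emph{From now on, $\lambda_1,\dots,\lambda_N$ and $L_N$ refer to the ensemble with exponents $(a+\kappa,b+\kappa)$, while $\nu=\nu_{a,b,c}$.} By Lemma~\ref{lem:shift}, it suffices to prove both theorems in this setting. Put
\[
	A=a+1,\quad B=b+1,\quad S=A+B+2c,\quad Q=A^2(1-z)+B^2z-S^2z(1-z).
\]

We use the coordinate $\zeta=\xi+i\theta$ defined by $z=z(\zeta)=1/(1+e^{-\zeta})$. It identifies the strip $0<\theta<\pi$ with the upper half-plane. Points $\lambda\in[0,1]$ are written as $\lambda=z(\ell)$, with $\ell\in[-\infty,\infty]$. Primes denote derivatives in $\zeta$. Define
\[
	K(\zeta)=\frac12\coth\frac\zeta2,\qquad T(\zeta)=z-\frac12,\qquad
	k(\zeta,\ell)=K(\zeta-\ell)-T(\zeta)=\frac{z(1-z)}{z-\lambda}.
\]
Then
\begin{equation}\label{kernel}
	P(\zeta):=-\Im K(\zeta)=\frac{\sin\theta}{2(\cosh\xi-\cos\theta)}=\sin\theta\,|K'(\zeta)|,\qquad\int_\R P\,d\xi=\pi-\theta .
\end{equation}
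For $\theta\le\pi/2$ we have $|K|\le1/\theta$ and $|T|\le1/2$. For $\theta\ge\pi/2$ we have $|K|\le1/2$ and $|K'|\le1/(2\cosh\xi)$.

For a probability measure $\mu$ on $[0,1]$, let
\begin{equation}\label{omega}
\begin{gathered}
	U_\mu(\zeta)=c\int K(\zeta-\ell)\,d\mu,\qquad W_\mu=-\Im U_\mu\ge0,\\
	\omega_\mu=2U_\mu+\frac{A-B}2-ST=2c\int k\,d\mu+Ak(\zeta,-\infty)+Bk(\zeta,\infty).
\end{gathered}
\end{equation}
Note that
\begin{equation}\label{basic}
	|U_\mu'|\le W_\mu/\sin\theta,\qquad-\Im\omega_\mu=2W_\mu+S\Im z .
\end{equation}
We write $U,W,\omega$ when $\mu=L_N$, and $U_0,W_0,\omega_0$ when $\mu=\nu$. The loop equation takes the following form.

\begin{lemma}\label{lem:loop}
Let $\delta(\zeta)=\frac14(\omega^2-Q)-(1-\kappa)U'$. For every bounded Lipschitz function $F$ of $(\ell_1,\dots,\ell_N)$,
\[
	\Ex[\delta(\zeta)F]=-\kappa\,\Ex\Big[\sum_ik(\zeta,\ell_i)\,\partial_iF\Big].
\]
\end{lemma}
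\begin{proof}
The density of $(\ell_i)$ is proportional to
\[
	\prod_{i<j}\Big|\sinh\frac{\ell_i-\ell_j}2\Big|^{2\kappa}\prod_ie^{(A-B)\ell_i/2}\cosh^{-S}\frac{\ell_i}2,
\]
and its gradient is integrable. Write $K_i=K(\zeta-\ell_i)$ and $T=T(\zeta)$. Integration by parts gives the stated identity with $\delta$ replaced by
\[
	-U'+\kappa\sum_i(K_i-T)\Big(\frac{A-B}2-ST(\ell_i)\Big)+\kappa^2\sum_{i\ne j}(K_i-K_j)K(\ell_i-\ell_j).
\]
By the addition formula for $\coth$,
\[
	(K_i-K_j)K(\ell_i-\ell_j)=K_iK_j-\tfrac14,\qquad(K_i-T)T(\ell_i)=K_iT-\tfrac14 .
\]
Since also $K'=\frac14-K^2$, the expression equals
\[
	U^2+\Big(\frac{A-B}2-ST\Big)U-(1-\kappa)U'-\frac{c(A-B)}2T+\frac{c(S-c)}4 .
\]
This is $\delta$, because $Q=(\frac{A-B}2-ST)^2+2c(A-B)T-c(S-c)$.
\end{proof}

\section{Associated Jacobi polynomials}

Fix $a,b,c$ and let $N\to\infty$ in the identity $\Ex[\delta]=0$. By \cite[Theorem 1.1]{TT} and Lemma~\ref{lem:shift}, we obtain a form of the Riccati equation for $\nu$ (compare \cite{FM}),
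\begin{equation}\label{riccati}
	\omega_0^2-Q=4U_0'.
\end{equation}
This is the only property of $\nu$ that we use.

The quadratic $Q$ is positive at $0$ and $1$, and negative at $A/(A+B)$. So $Q=S^2((z-x_0)^2-r^2)$ with $0<r<\min(x_0,1-x_0)$. Let
\[
	\omega_*=-S\sqrt{(z-x_0)^2-r^2},
\]
where the root behaves like $z$ at infinity. The function $\omega_*/(z(1-z))$ has residues $A$ and $B$ at $0$ and $1$, and is asymptotic to $S/z$. By Stieltjes inversion, $\omega_*=\omega_{\nu_*}$ for the probability measure (Wachter's law)
\begin{equation}\label{wachter}
	\nu_*(dx)=\frac{S\sqrt{r^2-(x-x_0)^2}}{2\pi c\,x(1-x)}\,dx,\qquad|x-x_0|\le r .
\end{equation}
Write $U_*,W_*$ for its transforms, and set
\[
	V=U_0-U_*,\qquad g=-\Im\omega_*=2W_*+S\Im z .
\]
When $\xi$ is fixed, we regard all these as functions of $\theta$. For $L\ge1$, define
\[
	\theta_L=\theta_L(\xi)=\max\{\theta\in(0,\pi/2]:\theta g(\theta)\le L\},\qquad\zeta_L=\xi+i\theta_L .
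\]
If $\theta_L<\pi/2$, then $\theta_Lg(\theta_L)=L$.

\begin{lemma}\label{lem:det}
The following hold for every $\xi\in\R$ and $L\ge1$.

\smallskip\noindent{\rm(i)} $g(s)\le e^{C\theta}g(\theta)$ for $0<s\le\theta\le\pi/2$.

\smallskip\noindent{\rm(ii)} $|V|\le1/\sin\theta$ in the strip. Hence $|V'|\lesssim\theta^{-2}$ for $\theta\le\pi/2$.

\smallskip\noindent{\rm(iii)} $W_0(\theta)\lesssim L(\theta\theta_L)^{-1/2}$ for $\theta\le\theta_L$.

\smallskip\noindent{\rm(iv)} $\displaystyle\int_{\theta_L}^{\pi/2}\frac{d\theta}{\theta^2g(\theta)}\lesssim\frac1L$ \ and \ $\displaystyle\int_{\theta_L}^{\pi/2}\frac{g(\theta_L)}{g(\theta)}\frac{d\theta}\theta\le\log\Big(1+\frac cL\Big)+C$.

\smallskip\noindent{\rm(v)} $|\Im\int(U_*'/\omega_*)\,d\zeta|\le\pi$ along any path in the strip.
\end{lemma}
\begin{proof}
(i) As a function of $z$, $g$ is positive and harmonic in the upper half-plane. It increases with $\Im z$, since its derivative in that direction is $\frac S2\Re(u+1/u)$, where $u=\sqrt{(z-x_0+r)/(z-x_0-r)}$ has positive real part. With $x=z(\xi)$ and $\theta\le\pi/2$,
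\begin{equation}\label{arc}
	z(\xi+i\theta)-x=\frac{x(1-x)(e^{i\theta}-1)}{1-x+xe^{i\theta}},\qquad\Im z(\xi+i\theta)\asymp\theta x(1-x).
\end{equation}
So $z(\xi+i\theta)$ is at hyperbolic distance $O(\theta)$ from $x+i\theta x(1-x)$, and Harnack's inequality applies.

(ii) Equation \eqref{riccati} reads $(\omega_0+\omega_*)V=2U_0'$. Now use \eqref{basic}, and then Cauchy's estimate.

(iii) The same equation reads $V'=\frac12(\omega_0+\omega_*)V-U_*'$. Since $\Im(\omega_0+\omega_*)<0$, for $\theta\le\theta_L$ part (i) gives $\partial_\theta|V|\ge-|U_*'|\ge-CL/(\theta\theta_L)$. Together with (ii) at $\theta_L$, this yields
\[
	W_0\le g+|V|\lesssim\frac L{\theta_L}\Big(1+\log\frac{\theta_L}\theta\Big)\lesssim L(\theta\theta_L)^{-1/2}.
\]

(iv) We may assume $\theta_L<\pi/2$. The first bound follows from (i). For the second, let $t=\theta_{L+4c}$. By (i), $t/\theta_L\lesssim1+c/L$, and the range $[\theta_L,t]$ contributes at most $\log(1+c/L)+C$. Suppose $t<\pi/2$. Then $tg(t)\ge4c\ge4tW_*(t)$, so $g(t)\le2S\Im z(\xi+it)$. By \eqref{arc} and (i), for $\theta\ge t$ we get $g(\theta)\gtrsim(\theta/t)g(t)\gtrsim(\theta/t)g(\theta_L)$. So the range $[t,\pi/2]$ contributes $O(1)$.

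(v) We have $2(U_*'/\omega_*)\,d\zeta=d\log(-\omega_*)-d\log(z-x_0-\omega_*/S)$. Both functions under the logarithms take their values in the upper half-plane.
\end{proof}

\section{A local law}

Let $Y=U-U_0$ and $y=\Ex[Y]$. Subtracting \eqref{riccati} from the definition of $\delta$, we get
\begin{equation}\label{ode}
	Y'=(\omega_0+Y)Y+\kappa U'-\delta,\qquad\omega_0+Y=\tfrac12(\omega+\omega_0).
\end{equation}
For an integer $p\ge1$, write $R=\kappa+\sqrt{p\kappa}$.

\begin{theorem}\label{thm:local}
For all parameters and all $\zeta$ in the strip,
\[
	\|Y(\zeta)\|_{2p}\lesssim R/\theta,\qquad|y(\zeta)|\lesssim\kappa/\theta .
\]
By Cauchy's formula, it follows that $\|Y'\|_{2p}\lesssim R/\theta^2$ and $|y'|\lesssim\kappa/\theta^2$ for $\theta\le\pi/2$.
\end{theorem}
\begin{proof}
{\bf Step 1.} We use two kinds of paths. Both are parametrized by arc length $t$ in the $\zeta$-plane, and $e$ denotes the unit tangent.

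A \emph{segment} goes vertically upwards in the $\zeta$-plane and ends at height $\pi/2$. On it we put $H=W$ and $H_0=W_0$.

A \emph{ray} starts at a point with $\theta\ge\pi/2$. At such a point the vectors $z-\lambda$, $\lambda\in[0,1]$, span a sector of angle $\pi-\theta\le\pi/2$. We move $z$ to infinity along the straight line in the direction of the bisector of this sector. All vectors $z-\lambda$ stay within the angle $\pi/4$ of that direction. Hence $\theta\ge\pi/2$ throughout, $|z|$ and $|1-z|$ increase, and $ek=\dot z/(z-\lambda)$ has argument in $[-\pi/4,\pi/4]$. On a ray we put $H=c\int|k|\,dL_N$ and $H_0=c\int|k|\,d\nu$. Then $H_0\to\infty$, $\int H_0\,dt=\infty$, and $|Y|\le c$.

Both kinds of paths have the following properties.
\begin{itemize}
\item[(a)] $\Re(e(\omega_0+Y))\ge(H+H_0)/\sqrt2$ and $H\le\sqrt2(H_0+|Y|)$.
\item[(b)] $|U'|\lesssim H/\theta$ and $\kappa\sum_i|k(\zeta,\ell_i)K'(\zeta-\ell_i)|\lesssim H/\theta^2$.
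\item[(c)] The values of $\theta H$ and $\theta H_0$ at any point are at most $C$ times their values at any later point.
\item[(d)] If $\tilde\zeta$ is a later point than $\zeta$ and has height $\tilde\theta$, then $\theta|Y(\zeta)|\lesssim\tilde\theta\,(|Y(\tilde\zeta)|+H_0(\tilde\zeta))$.
\end{itemize}

On a segment, (a) and (b) follow from \eqref{kernel}, \eqref{basic} and $|k|\lesssim1/\theta$. Property (c) holds because $\tan(\theta/2)P$ is nondecreasing in $\theta$. To get (d), integrate $|Y'|\lesssim(H+H_0)/\theta$, using (c) and then (a).

On a ray, (a) follows from \eqref{omega}, the bound on $\arg(ek)$, and $Y=c\int k\,d(L_N-\nu)$. The point $z$ lies outside the open disc with diameter $[0,1]$, so
\[
	|K'(\zeta-\ell)|=|k|\,\frac{\lambda(1-\lambda)}{|z-\lambda|}\le|k|.
\]
Together with $|K'|\le\frac12$, this gives (b). Next, $|z-\lambda|\asymp(1-\lambda)|z|+\lambda|1-z|$, whence
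\[
	|k|\asymp\Big(\frac{1-\lambda}{|1-z|}+\frac\lambda{|z|}\Big)^{-1}.
\]
This gives (c). Finally, (d) follows from $|Y|\le H+H_0$, (c) and (a).

\medskip
{\bf Step 2.} Apply Lemma~\ref{lem:loop} to $F=|Y|^{2p-2}\overline Y$. Since $|\partial_iY|=\kappa|K'(\zeta-\ell_i)|$, property (b) gives
\[
	|\Ex[\delta F]|\lesssim p\kappa\theta^{-2}\,\Ex[H|Y|^{2p-2}],\qquad
	\kappa|U'Y|\le\tfrac15H|Y|^2+C\kappa^2\theta^{-2}H .
\]
We insert \eqref{ode} into $\frac d{dt}\Ex|Y|^{2p}=2p\Re\Ex[eY'F]$ and use (a). The result is
\begin{equation}\label{master}
	\frac d{dt}\Ex|Y|^{2p}\ge p\,\Ex\Big[\Big((H+H_0)|Y|^2-\frac{C_1R^2}{\theta^2}H\Big)|Y|^{2p-2}\Big].
\end{equation}

Suppose first that $\theta H_0\ge R$ at the start of the path. By (c), $\theta H_0\gtrsim R$ along the whole path. The terms containing $H$ in \eqref{master} have a negative sum only when $|Y|^2\le C_1R^2/\theta^2$, and in that case $H\lesssim H_0$ by (a). If $\theta_{\min}$ is the infimum of the heights on the path, we conclude that
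\[
	\frac d{dt}\Ex|Y|^{2p}\ge pH_0\big(\Ex|Y|^{2p}-(C_2R/\theta_{\min})^{2p}\big).
\]
On a ray, the bracket cannot be positive at the start, because it would then tend to infinity while $|Y|\le c$. This proves the bound at the start of such a ray. If instead $\theta H_0<R$ at the start of a ray, follow the ray to a point $\tilde\zeta$ where $\theta H_0=R$. The bound holds there, and (d) carries it back. Thus $\|Y\|_{2p}\lesssim R$ for all $\theta\ge\pi/2$.

On a segment that starts with $\theta H_0\ge R$, either the bracket is nonpositive at the start, or $\Ex|Y|^{2p}$ increases up to height $\pi/2$. In both cases the bound holds at the start. On any other segment, let $\tilde\zeta$ be the first point where $\theta H_0=R$, or the endpoint if there is none, and use (d).

\medskip
{\bf Step 3.} For $\kappa\ge1$, the bound on $y$ follows from Step 2 with $p=1$. Let $\kappa<1$. Taking expectations in \eqref{ode} gives $y'=(\omega_0+y)y+\Ex[(Y-y)^2]+\kappa\Ex[U']$, and so
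\begin{equation}\label{mean-ode}
	\frac d{dt}|y|\ge\frac{\Ex H+H_0}{\sqrt2}\,|y|-\Var Y-\frac{C\kappa}\theta\,\Ex H .
\end{equation}
On a ray, apply Lemma~\ref{lem:poisson} with $f=k(\zeta,\cdot)$ if $|T|\le1$, and with $f=K(\zeta-\cdot)$ otherwise. In both cases $\|f\|_{BV}\lesssim1$ and $|f|\le|k|$, so $\Var Y\lesssim\kappa\,\Ex H$. The right side of \eqref{mean-ode} is then at least $(\Ex H+H_0)(|y|-C\kappa)/\sqrt2$. As in Step 2, this forces $|y|\le C\kappa$.

On a segment, Step 2 gives $\Var Y\lesssim\kappa/\theta^2$. So for a large absolute constant $C_3$, the function $|y|-C_3\kappa/\theta$ is nondecreasing wherever it is positive. It is negative at $\theta=\pi/2$, and therefore it is nowhere positive.
\end{proof}

\section{The mean empirical distribution}

Define
\[
	\Delta(\xi)=c\,(L_N-\nu)\big([0,z(\xi)]\big),\qquad X(\zeta)=\int_\R\Delta(\ell)P(\zeta-\ell)\,d\ell .
\]
Then $\dK(L_N,\nu)=\sup|\Delta|/c$ and $|X|\le\pi\sup|\Delta|$. Integration by parts gives $Y=\int\Delta(\ell)K'(\zeta-\ell)\,d\ell$. Since $\partial_\theta P=-\Re K'$ and $X\to0$ as $\theta\to\pi$, we have
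\begin{equation}\label{X}
	X(\xi+i\theta)=\int_\theta^\pi\Re Y(\xi+is)\,ds,\qquad\partial_iX(\zeta)=-\kappa P(\zeta-\ell_i).
\end{equation}

To return from $X$ to $\Delta$ we use a version of Pleijel's formula \cite{Pl}.

\begin{lemma}\label{lem:pleijel}
For $\theta\le\pi/2$, let $G(\zeta)=\pi\Delta(\xi)-X(\zeta)-\theta\Re Y(\zeta)$. Then $G=c\int f\,d(L_N-\nu)$ for a function $f$ with $\|f\|_{BV}\lesssim1$ and $|f(\ell)|\lesssim\theta P(\zeta-\ell)$. In particular,
\[
	|G|\lesssim\theta(W_0+|Y|),\qquad|\Ex G|\lesssim\theta(W_0+|y|).
\]
\end{lemma}
\begin{proof}
For given $\ell$, let $\phi(s)=\int_\ell^\infty P(\xi+is-u)\,du$, so that $\phi'(s)=-\Re K(\xi+is-\ell)-\frac12$. The representation holds with $f(\ell)=\pi\mathbf 1_{\{\ell\le\xi\}}-\phi(\theta)+\theta\phi'(\theta)$. By \eqref{kernel}, $\|f\|_{BV}\lesssim1$. This also settles the pointwise bound for $|\ell-\xi|\le\theta$, where $\theta P\asymp1$. For $|\ell-\xi|>\theta$ we have $\phi(0+)=\pi\mathbf 1_{\{\ell\le\xi\}}$, and hence
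\[
	|f(\ell)|=\Big|\int_0^\theta s\phi''(s)\,ds\Big|\lesssim\theta^2|K'(\zeta-\ell)|\lesssim\theta P(\zeta-\ell).\qedhere
\]
\end{proof}

Above the height $\theta_L$, equation \eqref{ode} can be solved for $Y$ up to a small error.

\begin{lemma}\label{lem:stein}
Let $\xi\in\R$ and $L\ge1+\kappa$, and put
\[
	\psi(\ell)=\Re\int_{\theta_L}^{\pi/2}\frac{k(\xi+i\theta,\ell)}{\omega_*(\xi+i\theta)}\,d\theta .
\]
Then $X(\zeta_L)=Z+\rho$, where $\Ex[ZF]=-\kappa\,\Ex[\sum_i\psi(\ell_i)\partial_iF]$ for all bounded Lipschitz $F$, and
\[
	|\Ex\rho|\lesssim\kappa,\qquad\|\rho\|_{2p}\lesssim R+R^2/L .
\]
In particular, $|\Ex X(\zeta_L)|\lesssim\kappa$.
\end{lemma}
\begin{proof}
Substituting $\omega_0=\omega_*+2V$ and $U=U_*+V+Y$ into \eqref{ode}, we get
\[
	\omega_*Y=\delta-\kappa U_*'+\mathcal E,\qquad\mathcal E=(1-\kappa)Y'-\kappa V'-Y^2-2VY .
\]
Take $Z=\Re\int_{\theta_L}^{\pi/2}(\delta/\omega_*)\,d\theta$. It has the required property by Lemma~\ref{lem:loop}. By \eqref{X},
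\[
	\rho=\int_{\pi/2}^\pi\Re Y\,d\theta-\kappa\Re\int_{\theta_L}^{\pi/2}\frac{U_*'}{\omega_*}\,d\theta+\Re\int_{\theta_L}^{\pi/2}\frac{\mathcal E}{\omega_*}\,d\theta .
\]
The first term is bounded by Theorem~\ref{thm:local}. The second is at most $\pi\kappa$ in absolute value by Lemma~\ref{lem:det}(v), as $d\zeta=i\,d\theta$. For the third, Theorem~\ref{thm:local} and Lemma~\ref{lem:det}(ii) give
\[
	|\Ex\mathcal E|\lesssim\frac{(1+\kappa)\kappa}{\theta^2},\qquad\|\mathcal E\|_{2p}\lesssim\frac{(1+\kappa)R+R^2}{\theta^2}.
\]
We conclude with $|\omega_*|\ge g$ and Lemma~\ref{lem:det}(iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We must show that $|\Ex\Delta(\xi)|\lesssim\kappa$. Take $L=1+\kappa$. By Lemma~\ref{lem:pleijel} and the bound $\theta|y|\lesssim\kappa$, it is enough to find a height $\theta\le\pi/2$ at which
\begin{equation}\label{goal}
	|\Ex X|\lesssim\kappa,\qquad\theta W_0\lesssim\kappa .
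\end{equation}
If $\kappa\ge1$, the height $\theta_L$ works, by Lemma~\ref{lem:stein} and Lemma~\ref{lem:det}(iii).

Let $\kappa<1$. For $\theta\le\theta_L$ we have $\Ex W\le W_0+|y|\lesssim(\theta\theta_L)^{-1/2}+\kappa/\theta$. Inequality \eqref{master} with $p=1$ gives $\partial_\theta\Ex|Y|^2\ge-C\kappa\theta^{-2}\Ex W$. We integrate down from $\theta_L$, where Theorem~\ref{thm:local} applies, and obtain
\[
	\Ex|Y|^2+\frac\kappa\theta\,\Ex W\lesssim\kappa\,\theta_L^{-1/2}\theta^{-3/2}+\kappa^2\theta^{-2}.
\]
Integrating \eqref{mean-ode} in the same way gives
\[
	|y|\lesssim\kappa(\theta\theta_L)^{-1/2}+\kappa^2/\theta,\qquad\theta\le\theta_L .
\]
Now take $\theta=\kappa^2\theta_L$. By \eqref{X} and Lemma~\ref{lem:stein}, at this height $|\Ex X|\lesssim\kappa+\kappa^2\log(1/\kappa)\lesssim\kappa$. By Lemma~\ref{lem:det}(iii), $\theta W_0\lesssim\kappa$. This is \eqref{goal}.
\end{proof}

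\section{The empirical distribution}

In this section we prove Theorem~\ref{thm:main}(ii).

\medskip
{\bf Step 1.} Fix $\xi$ and $L\ge1+\kappa$, and write $X=X(\zeta_L)$. By Lemma~\ref{lem:stein} and \eqref{X}, for locally Lipschitz $F\colon\R\to\R$,
\begin{equation}\label{stein}
	\Ex[XF(X)]=\Ex[\Gamma F'(X)]+\Ex[\rho F(X)],\qquad\Gamma=\kappa^2\sum_i\psi(\ell_i)P(\zeta_L-\ell_i).
\end{equation}
If $\theta_L=\pi/2$, then $\Gamma=0$. Otherwise $g(\theta_L)=L/\theta_L$. Since $|k|\le1/\theta+1/2$, parts (i) and (iv) of Lemma~\ref{lem:det} give $g(\theta_L)\sup|\psi|\le\Lambda+C$. Moreover, $|\Gamma|\le\kappa W(\zeta_L)\sup|\psi|$ and $W\le g/2+|V|+|Y|$. Thus, in all cases,
\begin{equation}\label{gamma}
	|\Gamma|\le\frac\kappa2(\Lambda+C)\Big(1+\frac{\pi+2\theta_L|Y(\zeta_L)|}L\Big).
\end{equation}

We estimate $G=G(\zeta_L)$ in two ways. Since $\theta_LW_0(\theta_L)\lesssim L$, Lemma~\ref{lem:pleijel} gives $\|G\|_{2p}\lesssim L+R$. On the other hand, $|\Ex G|\lesssim\kappa$ by Sect.\ 5, and $\kappa\,\Ex[\sum_i|f(\ell_i)|]\lesssim\theta_L\Ex W\lesssim L$. So if $p\kappa\le L$, Lemma~\ref{lem:poisson} gives $\|G\|_{2p}\lesssim\kappa+\sqrt{p\kappa L}$. Therefore
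\begin{equation}\label{layer}
	\|\pi\Delta(\xi)-X\|_{2p}\lesssim R+\min\big(L,\sqrt{p\kappa L}\big).
\end{equation}

\medskip
{\bf Step 2.} Choose $L=1+\kappa+R$. Then $\|\Gamma\|_p\lesssim\kappa\Lambda$ and $\|\rho\|_{2p}\lesssim R$. Taking $F(x)=x^{2p-1}$ in \eqref{stein} and applying H\"older's inequality, we get
\[
	\|X\|_{2p}^2\le2p\|\Gamma\|_p+\|\rho\|_{2p}\|X\|_{2p}.
\]
The right side of \eqref{layer} is $O(R)$, because $L\lesssim R$ if $p\kappa\ge1$ and $L\lesssim1$ otherwise. Hence
\begin{equation}\label{pointwise}
	\|\Delta(\xi)\|_{2p}\lesssim\kappa+\sqrt{p\kappa\Lambda}.
\end{equation}

\medskip
{\bf Step 3.} For $u\in[0,1]$, let $\mathcal N(u)$ be the number of particles below the $u$-quantile of the continuous distribution $\Ex[L_N]$. Put $\mathcal D(u)=\mathcal N(u)-Nu$. By part (i) of the theorem,
\[
	N\dK(L_N,\nu)\le\sup|\mathcal D|+C .
\]
Divide $[0,1]$ into $n=\lceil\min(c,N)\rceil$ equal cells. Each contains on average $m=N/n\le\max(v,1)$ particles. Let $q=p+\lceil\Lambda\rceil$. We claim that
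\begin{equation}\label{cells}
	\Big\|\sup_u|\mathcal D(u)|-\max_j|\mathcal D(j/n)|\Big\|_{2p}\lesssim1+\sqrt{qv}.
\end{equation}
If $m\le q$, this follows from the monotonicity of $\mathcal N$, which bounds the difference by $m$.

If $m>q$, halve the cells $J$ times, where $q/2<m2^{-J}\le q$. At level $j$ there are $n2^j$ intervals. Apply Lemma~\ref{lem:poisson} to their indicators, with $q+j$ in place of $p$. Since $(n2^j)^{1/(q+j)}\lesssim1$, the largest increment of $\mathcal D$ over these intervals has $L^{2p}$ norm at most $C(\sqrt{(q+j)m2^{-j}}+q+j)$. Below level $J$, monotonicity costs at most $q$. The total is
\[
	O\big(\sqrt{qm}+J(q+J)\big)=O(\sqrt{qm}),
\]
because $J^2\lesssim\sqrt{m/q}$. This proves \eqref{cells}.

If $c\le1$, then $n=1$ and $\mathcal D$ vanishes at both grid points. If $c>1$, then $v=1/\kappa$, and \eqref{pointwise} with $q$ in place of $p$ gives
\[
	\Big\|\max_j|\mathcal D(j/n)|\Big\|_{2p}\lesssim n^{1/(2q)}\big(1+\sqrt{qv\Lambda}\big)\lesssim1+\sqrt{qv\Lambda}.
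\]
Together with \eqref{cells}, this proves Theorem~\ref{thm:main}(ii). \qed

\section{The exact rate}

We now prove Theorem~\ref{thm:sharp}. Fix $\varepsilon\in(0,1)$. Constants may depend on $\varepsilon$ and on the bound for $\beta$. Thus $\Lambda=\log c+O(1)$ and $R\lesssim\sqrt{p\kappa}$. We have to show that
\[
	\Xi:=\frac{\pi\sup|\Delta|}{\sqrt\kappa\,\log c}\to1\quad\text{in }L^1.
\]
Write $\hat X=X/\sqrt\kappa$, $\hat\rho=\rho/\sqrt\kappa$ and $\hat\Gamma=\Gamma/\kappa$.

\medskip
{\bf Step 1.} We first prove the upper bound. Take $L=\Lambda^{3/4}$ and $p=\lceil\Lambda^{9/8}\rceil$. Apply Markov's inequality to Theorem~\ref{thm:local}, Lemma~\ref{lem:stein} and \eqref{layer}, and use \eqref{gamma}. For each $\xi$, outside an event of probability at most $3e^{-2p}$,
\[
	|\hat\Gamma|\le\frac\Lambda2+o(\Lambda),\qquad|\hat\rho|+\Big|\frac{\pi\Delta(\xi)}{\sqrt\kappa}-\hat X\Big|=o(\Lambda),
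\]
where the error terms do not depend on $\xi$. Also $\|\hat\Gamma\|_2+\|\hat\rho\|_2\lesssim\Lambda$.

For $0\le t\le2$, let $\phi(t)=\Ex[\exp(t\min(\hat X,2\Lambda))]$. By \eqref{stein}, with the Cauchy--Schwarz inequality on the exceptional event,
\[
	\phi'(t)\le\Big(\frac{t\Lambda}2+o(\Lambda)\Big)\phi(t)+C\Lambda e^{4\Lambda-p}.
\]
So $\phi(2)\le e^{\Lambda+o(\Lambda)}$. The same argument applies to $-\hat X$. Therefore, uniformly in $\xi$,
\[
	\Prob\big(\pi|\Delta(\xi)|\ge(1+\varepsilon)\sqrt\kappa\log c\big)\le c^{-1-2\varepsilon+o(1)}.
\]
A union bound over the grid of Sect.\ 6, combined with \eqref{cells} for $p=1$, gives $\Prob(\Xi\ge1+2\varepsilon)\to0$. By Theorem~\ref{thm:main}(ii), $\Xi$ is bounded in $L^2$. As $\varepsilon$ is arbitrary, $\Ex[(\Xi-1)_+]\to0$. It remains to prove that $\liminf\Ex\,\Xi\ge1$.

\medskip
{\bf Step 2.} We choose points near the center of the support of $\nu_*$. Let $z(\xi_0)=x_0$ and $\tau=\varepsilon_0r/(x_0(1-x_0))$, where $\varepsilon_0$ is a small absolute constant. Note that $\tau\le2\varepsilon_0$. On the disc $|\zeta-\xi_0|\le4\tau$ we then have $|z-x_0|\le r/2$ and $|z(1-z)|\asymp r/\tau$. So $\omega_*=-iS\sqrt{r^2-(z-x_0)^2}$ extends analytically to this disc, where
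\[
	g\asymp|\omega_*|\asymp Sr,\qquad|\omega_*'|\lesssim Sr/\tau .
\]
In the variable $\ell$, the measure $c\nu_*$ has density $g(\ell)/(2\pi)$, so $Sr\tau\lesssim c$. By concavity, $x(1-x)\ge x_0(1-x_0)(1-|x-x_0|/r)$ on the support of $\nu_*$. Integrating \eqref{wachter} therefore gives $c\lesssim Sr\tau$. Thus $Sr\tau\asymp c$. For $|\xi-\xi_0|\le\tau$ and $\tau\le\theta\le\pi/2$, \eqref{arc} gives
\begin{equation}\label{above}
	g\ge S\Im z\gtrsim Sr\,\theta/\tau .
\end{equation}

Now take $L=c^\varepsilon$, $\eta=L/(Sr)$ and $M=\lfloor\tau/\eta\rfloor\asymp c^{1-\varepsilon}$. For $1\le j\le M$, let $\xi_j=\xi_0+j\eta$ and $\zeta_j=\xi_j+i\theta_L(\xi_j)$. By the bounds above, $\Im\zeta_j\asymp\eta$ for large $c$. Let $X_j=Z_j+\rho_j$ and $\psi_j$ be given by Lemma~\ref{lem:stein} at $\xi_j$. For smooth $F\colon\R^M\to\R$, evaluated at $(X_1,\dots,X_M)$,
\begin{equation}\label{multi}
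	\Ex[Z_jF]=\kappa\sum_l\Ex[\hat\Gamma_{jl}\,\partial_lF],\qquad\hat\Gamma_{jl}=c\int\psi_j(\ell)P(\zeta_l-\ell)\,dL_N .
\end{equation}

\medskip
{\bf Step 3.} Let $\Sigma_{jl}=\frac12\log\frac M{1+|j-l|}$. We show that
\begin{equation}\label{cov}
	\Ex\Big[\max_{j,l}|\hat\Gamma_{jl}-\Sigma_{jl}|\Big]\lesssim1,\qquad\Ex\Big[\max_j|\hat\rho_j|\Big]\lesssim\sqrt\Lambda .
\end{equation}
Take $p=\lceil\Lambda\rceil$, so that a maximum over $M^2$ variables costs only a constant factor in $L^{2p}$. The second bound then follows from Lemma~\ref{lem:stein}.

For the first bound, let $\eta'=\frac12\min_j\Im\zeta_j$. The function $\psi_j(\ell)P(\zeta_l-\ell)$ extends analytically to $|\Im\ell|\le\eta'$, and its modulus there is at most $C\Lambda(Sr)^{-1}P(\zeta_l-\Re\ell)$. We represent it by Cauchy's formula with the kernel $K$ on the lines $\Im\ell=\pm\eta'$. Since $U-U_*=Y+V$, replacing $L_N$ by $\nu_*$ in $\hat\Gamma_{jl}$ causes an error whose $L^{2p}$ norm is
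\[
	O\Big(\frac\Lambda{Sr}\cdot\frac{R+1}\eta\Big)=O\Big(\frac{\Lambda(R+1)}L\Big)=o(1).
\]

We now compute the integral against $\nu_*$. By \eqref{above}, the range $\theta\ge\tau$ contributes $O(1/(Sr))$ to $\psi_j$. For $\zeta=\xi_j+i\theta$ with $\theta\le\tau$, we have $1/\omega_*=i(1+O(\theta/\tau))/g(\xi_j)$ and $k=1/(\zeta-\ell)+O(1)$. Hence
\[
	g(\xi_j)\psi_j(\ell)=\varphi_j(\ell)+O(1),\qquad\varphi_j(\ell)=\log\frac{|\xi_j+i\tau-\ell|}{|\zeta_j-\ell|}.
\]
Here $0\le\varphi_j(\ell)\le\tau/|\ell-\xi_j|$ and $\int\varphi_j\,d\ell\lesssim\tau$. Because $W_*(\zeta_l)\lesssim g(\xi_j)$, bounded terms in $g(\xi_j)\psi_j$ contribute $O(1)$ to the integral. This covers the region $|\ell-\xi_0|>3\tau$. In the remaining region,
\[
	g(\ell)=g(\xi_j)\big(1+O(|\ell-\xi_j|/\tau)\big),\qquad P(\zeta_l-\ell)=\frac{\Im\zeta_l}{|\zeta_l-\ell|^2}+O(1).
\]
Using Poisson's formula in the half-plane, we conclude that
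\begin{align*}
	c\int\psi_j(\ell)P(\zeta_l-\ell)\,d\nu_*
	&=\frac1{2\pi}\int_\R\varphi_j(\ell)\frac{\Im\zeta_l}{|\zeta_l-\ell|^2}\,d\ell+O(1)\\
	&=\frac12\log\frac{|\zeta_l-\xi_j+i\tau|}{|\zeta_l-\overline{\zeta_j}|}+O(1)=\Sigma_{jl}+O(1).
\end{align*}
This proves \eqref{cov}.

\medskip
{\bf Step 4.} By P\'olya's criterion, $\Sigma$ is the covariance of a centered Gaussian vector $\mathcal G$. A centered Gaussian vector with covariance $\log\frac M{1+|j-l|}$ has expected maximum $\sqrt2\log M+O(\log\log M)$, as a special case of \cite[Theorem 1.2]{DRZ}. So $\Ex[\max_j\mathcal G_j]=(1-\varepsilon+o(1))\log c$.

We compare $\hat X=(\hat X_j)$ with an independent copy of $\mathcal G$ by the interpolation of \cite{Ch,NPV}. Let $s=\sqrt\Lambda$ and $\Phi(x)=s^{-1}\log\sum_je^{sx_j}$. Then
\[
	|\Phi(x)-\max_jx_j|\le\frac{\log M}s,\qquad\sum_j|\partial_j\Phi|=1,\qquad\sum_{j,l}|\partial_j\partial_l\Phi|\le2s .
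\]
By \eqref{multi} and Gaussian integration by parts, for $0<t<1$,
\[
	\frac d{dt}\Ex\,\Phi\big(\sqrt t\,\hat X+\sqrt{1-t}\,\mathcal G\big)
	=\frac12\sum_{j,l}\Ex\big[(\hat\Gamma_{jl}-\Sigma_{jl})\partial_j\partial_l\Phi\big]+\frac1{2\sqrt t}\sum_j\Ex[\hat\rho_j\partial_j\Phi].
\]
Integrating and using \eqref{cov}, we obtain
\[
	\Ex\Big[\max_j\hat X_j\Big]=\Ex\Big[\max_j\mathcal G_j\Big]+O(\sqrt\Lambda).
\]
Since $X_j\le\pi\sup|\Delta|$, it follows that $\liminf\Ex\,\Xi\ge1-\varepsilon$. Letting $\varepsilon\to0$ and recalling Step 1, we get
\[
	\Ex|\Xi-1|=2\,\Ex[(\Xi-1)_+]-\Ex[\Xi-1]\to0 .
\]
This proves Theorem~\ref{thm:sharp}. \qed

\end{document}
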